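# The Regulation Cost of Learning Optimal Demand Response Prices from a Single Meter

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers an operator that posts prices at $N$ nodes of a feeder and measures only the total power, which it must hold at a reference. The operator can learn how customers respond only through the error that it is trying to remove. We determine the least cumulative squared regulation error over $T$ steps that is compatible with a root-mean-square distance $\epsilon$ from the cost-optimal prices. We assume static inflexible loads, $\sigma$-sub-Gaussian noise, smooth increasing nodal responses with increasing marginal costs, an interior optimum, and spare capacity. The number of nodes is fixed, and $\epsilon$ is small but at least a constant times $T^{-1/4}\log T$. For linear responses, the minimax error is $\sigma^2\log T+2(N-1)\sigma^2\log(1/\epsilon)$, up to an additive constant. For unknown nonlinear responses, it is $\Theta(\log T+\log^2(1/\epsilon))$ with three or more nodes and $\Theta(\log T+\epsilon^{-2})$ with two. The log-squared rate is attained by using the meter as a balance scale, and its optimality follows from simultaneous Diophantine approximation.

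## I. Introduction

Price-based demand response (DR) lets a system operator (SO) reduce the load of a feeder without taking control of any appliance. The response of customers to a price is, however, random and poorly known. Real-time measurements are also scarce, and often the SO sees only the power at the substation.

Cavraro, Bernstein, and Dall'Anese [1] modeled this situation with decision-dependent distributions [2] and designed a primal-dual controller that needs only this measurement. Their bound on the price error has a floor that grows with the error in the assumed price sensitivities. In their simulations, poor sensitivity estimates leave the prices suboptimal although the power target is met. A related scheme [3] tracks performatively stable points, which are generally not optimal.

The natural remedy is to learn the responses online. But the only measured signal is also the regulated one. A controller that holds the mean power exactly at the reference observes pure noise, whatever the customers are like. Information must therefore be paid for with regulation errors, and this paper determines how much must be paid.

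We consider static loads and smooth, increasing nodal responses with increasing marginal costs, an interior optimum, and spare capacity (Assumptions 1 and 2). For fixed $N$ and small $\epsilon\gtrsim T^{-1/4}\log T$, the minimax cumulative squared regulation error needed for price accuracy $\epsilon$ is as follows.

| Unknown responses | Minimax regulation cost |
|---|---|
| Linear, $N\ge2$ | $\sigma^2\log T+2(N-1)\sigma^2\log(1/\epsilon)+O(1)$ |
| Nonlinear, $N\ge3$ | $\Theta(\log T+\log^2(1/\epsilon))$ |
| Nonlinear, $N=2$ | $\Theta(\log T+\epsilon^{-2})$ |

No policy has accuracy better than order $T^{-1/4}$, so this is the whole feasible range up to a logarithm. With three or more nodes, the SO can learn the optimal prices without a parametric model while disturbing the substation only polylogarithmically. With two nodes this is impossible. The two nonlinear lower bounds hold even when the responses are known to be very smooth and arbitrarily close to linear.

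The $\log T$ cost of regulation alone goes back to Lai and Robbins [4]. Logarithmic regret in DR was obtained with as many measured outputs as prices [5] and with a single broadcast price [6]. In those settings, the aggregate response determines the best prices. Here $N-1$ degrees of freedom remain after the target is met, and the cost that selects among them is not observed. Zeroth-order learning of nodal incentives is studied in [7], using nodal measurements. The $T^{-1/4}$ barrier is the familiar effect of uninformative prices [8]. We are not aware of earlier results on the trade-off in the table.

Several ingredients are borrowed. Raginsky [9] bounded the information gained by an adaptive regulator by its squared error. Calibration by comparisons, and the special role of three factors, come from functional equations and conjoint measurement [10], [11]. Our coarse-to-fine search follows proximity scaling for resource allocation [12]. Dirichlet's theorem is used to preserve additive relations, as in the rectification arguments of [13].

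Section II gives the model, and Section III formulates the trade-off. Section IV presents the algorithms and the main results, and Section V concludes. The proofs are in the appendix.

*Notation:* Vectors and matrices are boldface, and $\|\cdot\|$ is the Euclidean norm. The projection onto a set $J$ is $[\cdot]_J$. The vector of ones is $\mathbf 1$, and $\mathbf 1_n$ is the $n$th unit vector. Logarithms are natural. Positive constants $c,C,\epsilon_0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, may change from line to line. They depend on $N$, $\sigma$, and the fixed problem data, but not on $T$, $\epsilon$, or the unknown responses.

## II. Model and Measurements

We adopt the feeder model of [1], without requiring linear responses. There are $N\ge2$ nodes with known pre-event net demands $d_n$ and known weights $s_n>0$. The SO raises the retail rate $\pi$ at node $n$ by $x_n$, with $\mathbf x\in\mathcal X=[0,\bar x]^N$. The flexible load at that node has a price-dependent distribution with unknown mean $\mu_n(x_n)$. Its mean reduction, as seen at the substation, is
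$$f_n(x)=s_n\big(\mu_n(0)-\mu_n(x)\big).$$
We call $f=(f_1,\dots,f_N)$ the *profile*.

The event requires a total reduction $p=\mathbf s^\top\mathbf d-p_{\rm ref}>0$, where $p_{\rm ref}$ is the reference power. The mean regulation error and the measurement at step $t$ are
$$\xi(\mathbf x)=p-\sum_n f_n(x_n),\qquad y(t)=\xi(\mathbf x(t))+\zeta(t). \tag{1}$$
A *policy* chooses $\mathbf x(t)$ from the earlier measurements and a random seed, which together form the history $\mathcal H_{t-1}$. It may use the horizon $T$. The law of the noise may depend on the prices and on the past, subject to
$$\mathbb E\big[e^{\theta\zeta(t)}\mid\mathcal H_{t-1}\big]\le e^{\theta^2\sigma^2/2}\quad\text{for all }\theta\in\mathbb R. \tag{2}$$

**Remark 1.** Condition (2) covers bounded random loads and the Gaussian loads simulated in [1]. Our upper bounds hold for all noise satisfying (2). Our lower bounds use independent $\mathcal N(0,\sigma^2)$ noise. □

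## III. A Formulation of the Trade-off

The objective of [1] is the utility's net cost plus a penalty on price changes. If node $n$ delivers the reduction $z$ at price $x$, its contribution is, up to a constant,
$$\Gamma_n(x,z)=(\pi_0s_n-\pi-x)(d_n-z/s_n)+\tfrac\kappa2x^2,$$
where $\pi_0$ is the energy cost and $\kappa>0$. The optimal prices $\mathbf x^\star=\mathbf x^\star(f)$ solve
$$\min_{\mathbf x\in\mathcal X}\ \sum_n\Gamma_n(x_n,f_n(x_n))\quad\text{s.t.}\quad\xi(\mathbf x)=0. \tag{3}$$
This is the problem of [1] when its power constraint binds. Set
$$a_n(x)=\partial_z\Gamma_n=\frac{\pi+x}{s_n}-\pi_0,\qquad b_n(x,z)=\partial_x\Gamma_n=\frac z{s_n}-d_n+\kappa x.$$
The marginal cost of reduction at node $n$ is then
$$m_n(x)=a_n(x)+\frac{b_n(x,f_n(x))}{f_n'(x)}. \tag{4}$$

**Assumption 1.** The SO knows positive constants $\underline\beta,\bar\beta,\nu$ such that $(N-1)\underline\beta\bar x>p$ and, for every $n$:

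(a) $f_n$ is $C^2$ on $[0,\bar x]$, with $f_n(0)=0$, $\underline\beta\le f_n'\le\bar\beta$, and $|f_n''|\le1/\nu$;

(b) $m_n'\ge\nu$;

(c) $\nu\le x_n^\star\le(\underline\beta/\bar\beta)\bar x-\nu$. □

The first inequality says that the target can be met without any one node. By (a) and (b), problem (3) is strongly convex in the reductions. By (c), its unique solution satisfies $m_n(x_n^\star)=\lambda$ for all $n$ and some $\lambda$.

Profiles satisfying Assumption 1 are called *admissible*, and they form the class $\mathcal F$. The admissible linear profiles $f_n(x)=\beta_nx$ form $\mathcal F_{\rm lin}$, which is the response model of [1]. The next assumption ensures that these classes are not degenerate.

**Assumption 2.** Some linear profile satisfies all the inequalities of Assumption 1 strictly. □

For an integer $k\ge2$ and $\rho>0$, let $\mathcal F_{k,\rho}$ be the admissible profiles within $C^k$ distance $\rho$ of this linear profile. Constants in statements about this class may also depend on $k$ and $\rho$.

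We evaluate a policy by its *regulation cost* and its *price loss*,
$$V_T=\mathbb E\sum_{t=1}^T\xi(\mathbf x(t))^2,\qquad R_T=\mathbb E\sum_{t=1}^T\|\mathbf x(t)-\mathbf x^\star\|^2 .$$
The first is the expected squared deviation at the substation in excess of the noise. The second is within constant factors of the cumulative Lagrangian gap of (3).

A policy is *$\epsilon$-accurate* on a class $\mathcal G$ if $R_T\le\epsilon^2T$ for every $f\in\mathcal G$ and all noise satisfying (2). Our object of study is
$$V^\star(\mathcal G)=\inf_{\epsilon\text{-accurate policies}}\ \ \sup_{f\in\mathcal G,\ \text{noise}}V_T .$$

**Remark 2.** The cost $V_T$ charges errors of both signs, as is appropriate when the SO has committed to a power level [5], [6]. Our lower bounds do not apply if over-curtailment is free. □

## IV. Online Pricing Algorithms and Their Limits

### A. Online algorithms

Each algorithm has a learning phase, which produces prices $\hat{\mathbf x}$, and a holding phase, which regulates around them. To find the root of an increasing function $\varphi$ on an interval $J$ from noisy values, we use the Robbins–Monro iteration
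$$u_{l+1}=\Big[u_l-\frac{\varphi(u_l)+\zeta_l}{\underline\beta(l+1)}\Big]_J,\qquad l\ge l_0 . \tag{5}$$

*Holding phase.* Let $\mathbf P(v)$ be the polygonal path from $\mathbf 0$ through $\hat{\mathbf x}$ to $\bar x\mathbf 1$, parametrized by $v=\mathbf 1^\top\mathbf P(v)$. For nonlinear responses, the SO runs (5) on $\varphi(v)=-\xi(\mathbf P(v))$, starting at $l_0=\lceil\bar\beta/\underline\beta\rceil$.

*Linear responses.* Let $\boldsymbol\psi$ be a probability vector with entries at most $\underline\beta\bar x/p$. The *ray regulator* keeps an estimate $\theta_l$ of $\boldsymbol\beta^\top\boldsymbol\psi$. With $\bar\theta_l=[\theta_l]_{[\underline\beta,\bar\beta]}$, it posts prices and updates as follows:
$$\mathbf x=p\boldsymbol\psi/\bar\theta_l,\qquad(l+1)\theta_{l+1}=l\theta_l+\bar\theta_l(1-y/p). \tag{6}$$
The SO runs (6) from $l=1$, with $\theta_1=\underline\beta$, to $l=n_0:=\lceil\epsilon^{-2}\rceil$ on each of the $N$ rays $(\mathbf 1-\mathbf 1_n)/(N-1)$. It solves the resulting linear equations for $\boldsymbol\beta$ and takes a nearest admissible vector $\hat{\boldsymbol\beta}$. It then runs (6) on the ray through $\hat{\mathbf x}=\mathbf x^\star(\hat{\boldsymbol\beta})$, starting at $l=n_0$ with $\theta_{n_0}=\hat{\boldsymbol\beta}^\top\boldsymbol\psi$.

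*Nonlinear responses, $N\ge3$.* Call a vector of reductions $\mathbf z$ *balanced* if $\mathbf 1^\top\mathbf z=p$. Let $p/h$ be an integer. A *window* of step $h$ is a product $I_1\times\dots\times I_N$, where each $I_n$ consists of at least two consecutive multiples of $h$. We require each element of $I_n$ to be the $n$th coordinate of some balanced point of the window.

A *table* assigns to each $z\in I_n$ a price $u_n(z)$ that is meant to produce the reduction $z$. Its error is $e_n(z)=f_n(u_n(z))-z$. A *sweep* posts $(u_n(z_n))_n$ once for each balanced point $\mathbf z$, and returns
$$\mathbf y=-\mathbf A\mathbf e+\boldsymbol\zeta,\qquad(\mathbf A\mathbf e)(\mathbf z):=\sum_ne_n(z_n).$$

**Lemma 1.** If $N\ge3$, the kernel of $\mathbf A$ is the $N$-dimensional space $\mathcal K$ of errors of the form $e_n(z)=\gamma z+\gamma_n$ with $\gamma p+\sum_n\gamma_n=0$. □

We freeze $N$ entries of the table, called *anchors*, chosen so that exactly one $\bar{\mathbf e}\in\mathcal K$ agrees with $\mathbf e$ on them. The linear map $\mathbf e\mapsto\mathbf e-\bar{\mathbf e}$ vanishes on $\ker\mathbf A$. Hence there is a known matrix $\mathbf G$ with
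$$\mathbf G\mathbf A\mathbf e=\mathbf e-\bar{\mathbf e}. \tag{7}$$
Thus $-\mathbf G\mathbf y$ gives a noisy reading for each entry of the table. Put $\bar z=\underline\beta\bar x$.

---

**Algorithm 1: Pricing by null measurements**

**Initialization:** Fix $W,C_1,C_2$, and $h_0$ with $p/h_0$ an integer, as in Appendix C. Let $h_j=2^{-j}h_0$, let $K$ be the first index with $h_K\le\epsilon$, and let $\delta=h_K/K$.

**Learning:** for $j=0,\dots,K$:

[S1] If $j=0$, take $I_n=h_0\mathbb Z\cap[0,\min\{p,\bar z\}]$ and $J_n=[0,\bar x]$. Start all prices at $0$. The anchors are the entries $u_n(0)=0$.

If $j\ge1$, take $I_n=z_n^j+h_j\{-W,\dots,W\}$. Let $J_n$ be the part of $[0,\bar x]$ within $C_1h_j$ of the previous price $u_n(z_n^j)$. The anchors are $u_n(z_n^j)$ for $n<N$, and $u_1(z_1^j+2h_j)$. They keep their previous prices. The other entries of node $n$ start anywhere in $J_n$.

[S2] Let $l_0=\lceil h_j^{-2}\rceil$ and $l_1=\lceil C_2l_0\delta^{-2}\log(1/\delta)\rceil$. For $l_0\le l<l_1$, perform a sweep and update each entry that is not an anchor by
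$$u_n(z)\leftarrow\Big[u_n(z)+\frac{(\mathbf G\mathbf y)_n(z)}{\underline\beta(l+1)}\Big]_{J_n}.$$

[S3] Estimate the marginal costs by
$$\hat m_n(z)=a_n(u_n(z))+b_n(u_n(z),z)\,\frac{u_n(z+h_j)-u_n(z)}{h_j}.$$
Among the balanced points of the window with $z_n+h_j\in I_n$ for all $n$, let $\mathbf z^{j+1}$ minimize $\max_n\hat m_n(z_n)-\min_n\hat m_n(z_n)$.

**Holding:** Regulate around $\hat{\mathbf x}=(u_n(z_n^{K+1}))_n$.

---

*Nonlinear responses, $N=2$.* Here the SO leaves the reference in order to measure levels and slopes directly. Appendix D gives the policy.

### B. Discussion

The following informal picture explains the three rates. Keeping a fixed pattern of prices on target while its error is learned to precision $\epsilon$ costs about $2\sigma^2\log(1/\epsilon)$. Measuring a nonzero error to the same relative precision costs order $\epsilon^{-2}$. The meter is therefore cheap as a balance scale and expensive as a gauge.

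For linear responses, $N$ balanced patterns identify the profile. For nonlinear responses, balanced patterns near $\mathbf x^\star$ reveal only ratios of slopes. The marginal costs (4) also depend on the size of these slopes and on the levels $f_n(x_n)$. These must be derived from the only known quantities, $f_n(0)=0$ and $p$.

With three nodes, a known increment $h$ can be halved. Three balanced tests impose $v_1+v_2=v_2+v_3=v_1+v_3=h$ on the nodal increments, which forces $v_n=h/2$. Algorithm 1 halves about $\log(1/\epsilon)$ times, at a cost of order $\log(1/\epsilon)$ each time. With two nodes there is only one such equation, and halving is impossible.

The lower bound shows that no ingenious choice of tests does better. If a policy tests too few price levels accurately, all the corresponding reductions lie near a common lattice $(p/q)\mathbb Z$. One can then stretch every response about these lattice points. This preserves every balance that was tested but moves the optimum.

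### C. Performance guarantees and lower bounds

Assumptions 1 and 2 are in force throughout.

**Theorem 1 (Regulation cost of learning).** There are $C_0,\epsilon_0>0$ such that the following hold for $C_0T^{-1/4}\le\epsilon\le\epsilon_0$.

(i) For every $N\ge2$,
$$V^\star(\mathcal F_{\rm lin})=\sigma^2\log T+2(N-1)\sigma^2\log(1/\epsilon)+O(1).$$

(ii) If $N\ge3$ and also $\epsilon\ge C_0T^{-1/4}\log T$, then
$$V^\star(\mathcal F)=\Theta\big(\log T+\log^2(1/\epsilon)\big).$$

(iii) If $N=2$, then
$$V^\star(\mathcal F)=\Theta\big(\log T+\epsilon^{-2}\big).$$

Parts (ii) and (iii) also hold with any $\mathcal F_{k,\rho}$ in place of $\mathcal F$. □

The theorem is a consequence of three propositions.

**Proposition 1 (Achievability).** For $T^{-1/2}\le\epsilon\le\epsilon_0$, the policies of Section IV-A satisfy the following bounds, uniformly over the class and the noise.

(i) On $\mathcal F_{\rm lin}$,
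$$V_T\le\sigma^2\log T+2(N-1)\sigma^2\log(1/\epsilon)+C,\qquad R_T\le C(\epsilon^2T+\epsilon^{-2}+\log T).$$

(ii) On $\mathcal F$ with $N\ge3$,
$$V_T\le C(\log T+\log^2(1/\epsilon)),\qquad R_T\le C(\epsilon^2T+\epsilon^{-2}\log^4(1/\epsilon)+\log T).$$

(iii) On $\mathcal F$ with $N=2$,
$$V_T\le C(\log T+\epsilon^{-2}),\qquad R_T\le C(\epsilon^2T+\epsilon^{-2}+\log T).\qquad\square$$

**Proposition 2 (Limits for linear responses).** Let $T\ge2$. Every policy that is $\epsilon$-accurate on $\mathcal G=\mathcal F_{\rm lin}\cap\mathcal F_{k,\rho}$ satisfies $\epsilon\ge cT^{-1/4}$ and, under Gaussian noise,
$$\sup_{f\in\mathcal G}V_T\ge\sigma^2\log T+2(N-1)\sigma^2\log(1/\epsilon)-C.\qquad\square$$

**Proposition 3 (Limits for nonlinear responses).** Let the noise be Gaussian, let $\epsilon\le\epsilon_0$, and let $T$ be arbitrary. Suppose that a policy outputs an estimate within $\epsilon$ of $\mathbf x^\star$ with probability at least $3/4$, for every $f\in\mathcal F_{k,\rho}$. Then
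$$\sup_{f\in\mathcal F_{k,\rho}}V_T\ge c\log^2(1/\epsilon).$$
If $N=2$, this supremum is at least $c\epsilon^{-2}$. □

To obtain the upper bounds of Theorem 1, apply Proposition 1 with $c\epsilon$ in place of $\epsilon$, and take $c$ small and $C_0$ large. For the lower bounds, note that the average price of an $\epsilon$-accurate policy is within $2\epsilon$ of $\mathbf x^\star$ with probability at least $3/4$, by Markov's inequality. Then apply Propositions 2 and 3.

Proposition 3 places no restriction on the horizon or on the price loss. Waiting longer, or accepting poor prices while learning, does not avoid the cost.

**Remark 3.** On $\mathcal F_{\rm lin}$, regulation alone costs $\sigma^2\log T+O(1)$. By Proposition 2, a policy that always stays within $B$ of this cost has worst-case root-mean-square price error at least $c\exp(-B/(2(N-1)\sigma^2))$, for every horizon. An error floor is thus unavoidable for any controller that regulates optimally up to an additive constant. At the other extreme, for $N\ge3$, Algorithm 1 attains $R_T=O(\sqrt T\log^2T)$ together with $V_T=O(\log^2T)$ on all of $\mathcal F$. □

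## V. Conclusion

For a static feeder with one regulated meter, under Assumptions 1 and 2, we determined the regulation error needed to learn optimal nodal prices. It is logarithmic in the accuracy for linear responses, log-squared for nonlinear responses at three or more nodes, and polynomial for nonlinear responses at two nodes. The linear law is exact up to an additive constant. The constants in the nonlinear laws, their dependence on $N$, and the case of time-varying inflexible loads remain open.

## Appendix

### A. Preliminaries

If the horizon ends during a learning phase, the policy stops, which only lowers both costs.

Let $\operatorname{sp}(\mathbf x)=\max_nm_n(x_n)-\min_nm_n(x_n)$. For admissible $f$ and $\mathbf x\in\mathcal X$,
$$\|\mathbf x-\mathbf x^\star\|\le C\big(|\xi(\mathbf x)|+\operatorname{sp}(\mathbf x)\big). \tag{8}$$
Indeed, if all the differences $x_n-x_n^\star$ have the same sign, then $\underline\beta\sum_n|x_n-x_n^\star|\le|\xi(\mathbf x)|$. Otherwise, $\lambda$ lies between the smallest and the largest $m_n(x_n)$, so $\nu|x_n-x_n^\star|\le\operatorname{sp}(\mathbf x)$. Also, each $m_n$ is $C$-Lipschitz.

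**Lemma 2.** Let $\varphi$ have difference quotients in $[\underline\beta,\bar\beta]$ and a root $u^\circ\in J$. In (5), let $u_{l_0}\in J$ and $l_0\ge\bar\beta/\underline\beta$, and let the noise satisfy (2) with parameter $\sigma_1$. With $B=l_0|J|^2+\sigma_1^2/\underline\beta^2$, for all $l\ge l_0$ and $v>0$,
$$\mathbb E(u_l-u^\circ)^2\le B/l,\qquad\mathbb P(|u_l-u^\circ|>v)\le2e^{-lv^2/(2B)}.$$

*Proof.* Put $D_l=l(u_l-u^\circ)$. The projection is nonexpansive, so $|D_{l+1}|\le|\vartheta_lD_l-\zeta_l/\underline\beta|$ for a predictable $\vartheta_l\in[0,1]$. Thus, for every $\theta$,
$$\mathbb E\cosh(\theta D_{l+1})\le e^{\theta^2\sigma_1^2/(2\underline\beta^2)}\,\mathbb E\cosh(\theta D_l).$$
Since $|D_{l_0}|\le l_0|J|$, we get $\mathbb E\cosh(\theta D_l)\le e^{\theta^2lB/2}$. Letting $\theta\to0$ gives the first claim, and Chernoff's bound gives the second. ∎

In the holding phase, the coordinates of $\mathbf P$ are nondecreasing, so Lemma 2 applies and gives $\mathbb E\xi^2\le C/l$. Moreover,
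$$\|\mathbf P(v)-\hat{\mathbf x}\|\le\big(|\xi(\mathbf P(v))|+|\xi(\hat{\mathbf x})|\big)/\underline\beta, \tag{9}$$
and $|\xi(\hat{\mathbf x})|\le C\|\hat{\mathbf x}-\mathbf x^\star\|$. The holding phase therefore contributes at most
$$C\log T\ \text{ to }V_T,\qquad C\big(\log T+T\,\mathbb E\|\hat{\mathbf x}-\mathbf x^\star\|^2\big)\ \text{ to }R_T. \tag{10}$$

For linear profiles, $\mathbf x^\star(\boldsymbol\beta)$ is determined by
$$x_n=\frac{\beta_n(\lambda+\pi_0-\pi/s_n)+d_n}{\kappa+2\beta_n/s_n},\qquad\boldsymbol\beta^\top\mathbf x=p. \tag{11}$$
These equations define a smooth rational function on the positive orthant. In particular, the admissible vectors $\boldsymbol\beta$ form a compact set, on which $\mathbf x^\star$ is Lipschitz.

### B. Proof of Proposition 1(i)

Consider (6), and put $\theta=\boldsymbol\beta^\top\boldsymbol\psi$ and $D_l=\theta_l/\theta-1$. Substituting (1) gives
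$$lD_l=l_0D_{l_0}-\frac1p\sum_{i=l_0}^{l-1}\frac{\bar\theta_i}{\theta}\zeta_i .$$
Suppose that $\mathbb ED_{l_0}^4\le Cl_0^{-2}$. The sum is a sub-Gaussian martingale with bounded coefficients, so $\mathbb ED_l^4\le Cl^{-2}$. It follows that $\mathbb E(\bar\theta_i/\theta)^2\le1+Ci^{-1/2}$. Orthogonality of the increments then gives
$$\mathbb ED_l^2\le\frac{\sigma^2}{p^2l}+C\big(l_0l^{-2}+l^{-3/2}\big).$$
The regulation error is $\xi=p(1-\theta/\bar\theta_l)$, so $\xi^2\le p^2D_l^2+C|D_l|^3$. A run from $l_0$ to $l_1$ therefore costs at most $\sigma^2\log(l_1/l_0)+C$.

The $N$ learning rays are feasible because $(N-1)\underline\beta\bar x>p$, and they are linearly independent. They cost at most $N\sigma^2\log n_0+C$ and yield $\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^4\le Cn_0^{-2}$.

The last ray is feasible by Assumption 1(c) and $\mathbf 1^\top\hat{\mathbf x}\ge p/\bar\beta$. Its initial estimate has the required fourth moment, so it costs at most $\sigma^2\log((T+n_0)/n_0)+C$. Adding the costs proves the bound on $V_T$.

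The learning phase contributes $O(n_0)$ to $R_T$. Inequality (9) also holds along the last ray, which therefore contributes $O(\log T+T/n_0)$. ∎

### C. Proofs of Lemma 1 and Proposition 1(ii)

*Proof of Lemma 1.* Clearly $\mathcal K\subset\ker\mathbf A$. For the converse, rescale so that $h=1$, and let $\mathbf A\mathbf e=\mathbf 0$. Call a point $\mathbf z$ of the window *deficient* if its sum is $p-1$, and call its coordinate $n$ *free* if $z_n<\max I_n$.

A deficient point has at least two free coordinates. Otherwise, all coordinates except some $z_n$ would be maximal, and the value $z_n$ could occur in no balanced point. Raising a free coordinate gives a balanced point. Hence $e_n(z_n+1)-e_n(z_n)$ has the same value $\gamma(\mathbf z)$ for all free $n$.

Let $\mathbf z$ and $\mathbf z'=\mathbf z+\mathbf 1_i-\mathbf 1_j$ be deficient. If a third coordinate is free, then $\gamma(\mathbf z)=\gamma(\mathbf z')$. If not, then $i$ and $j$ are free in both points. Choose $n\ne i,j$. The deficient point $\mathbf z+\mathbf 1_i-\mathbf 1_n$ shares its free $j$th coordinate with $\mathbf z$ and its free $i$th coordinate with $\mathbf z'$. So again $\gamma(\mathbf z)=\gamma(\mathbf z')$.

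Such exchanges connect all deficient points, so $\gamma$ is constant. Every increment of every $e_n$ arises by lowering a coordinate of a balanced point. Thus $e_n(z)=\gamma z+\gamma_n$, and $\mathbf A\mathbf e=\mathbf 0$ gives $\gamma p+\sum_n\gamma_n=0$. ∎

*Proof of Proposition 1(ii).* Let $g_n=f_n^{-1}$ and $z_n^\star=f_n(x_n^\star)$. The domain of $g_n$ contains $[0,\bar z]$, and $g_n'$ is Lipschitz. By Assumption 1, $z_n^\star$ is at least $\underline\beta\nu$ from both ends of $[0,\min\{p,\bar z\}]$. For small $h_0\le1$, the first window is valid because $(N-1)\max I_n\ge p$.

Let $\bar{\mathbf e}^j\in\mathcal K$ be determined by the anchors of stage $j$. We view it as a family of affine functions on $\mathbb R$ with slope $\gamma^j$. Note that $\bar{\mathbf e}^0=\mathbf 0$. Stage $j$ *succeeds* if its final table satisfies $|\mathbf e-\bar{\mathbf e}^j|\le\delta h_j$ entrywise.

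We show by induction that, while the stages succeed, the windows lie in $[0,\bar z]^N$ and
$$\|\mathbf z^{j+1}-\mathbf z^\star\|_\infty\le C_\star h_j. \tag{12}$$
The constant $C_\star$ and the constants in Steps 1 and 2 do not depend on the tuning parameters. We then choose an integer $W\ge2C_\star+2$, followed by $C_1$ large, $h_0$ small, and $C_2$ large.

*Step 1: Drift between stages.* Suppose that the stages before $j\ge1$ succeeded. The anchors keep their prices, so $|\bar{\mathbf e}^j-\bar{\mathbf e}^{j-1}|\le\delta h_{j-1}$ at the anchors. The two anchors of node 1 are $h_{j-1}$ apart, so $|\gamma^j-\gamma^{j-1}|\le2\delta$. Since $\mathbf z^j$ is balanced, the difference at the entry $z_N^j$ of node $N$ is at most $(N-1)\delta h_{j-1}$. The difference is therefore at most $C\delta$ on all of $[0,\bar z]$. Summing over the stages gives
$$|\gamma^j|+\max_n\sup_{[0,\bar z]}|\bar e_n^j|\le CK\delta=Ch_K\le Ch_j. \tag{13}$$

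*Step 2: Selection.* Write $h=h_j$. There is a balanced $\mathbf z'\in(h\mathbb Z)^N$ with $\|\mathbf z'-\mathbf z^\star\|_\infty<h$, obtained by rounding each coordinate up or down. It is eligible in [S3]. For $j=0$, this holds because $h_0$ is small. For $j\ge1$, it follows from (12) at the previous stage and the choice of $W$. By (12) and the choice of $h_0$, the window also lies in $[0,\bar z]^N$.

Suppose that stage $j$ succeeds. By (13) and $\delta\le h$, we have $|e_n(z)|\le Ch$ and $|e_n(z+h)-e_n(z)|\le Ch^2$. Since $u_n(z)=g_n(z+e_n(z))$, the mean value theorem gives
$$u_n(z)=g_n(z)+O(h),\qquad\frac{u_n(z+h)-u_n(z)}h=g_n'(z)+O(h).$$
Hence $|\hat m_n(z)-m_n(g_n(z))|\le Ch$.

The true marginal costs at $\mathbf z'$ differ from one another by $O(h)$. By the rule in [S3], so do those at $\mathbf z^{j+1}$. Applying (8) to the prices $(g_n(z_n^{j+1}))_n$, at which $\xi=0$, proves (12).

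*Step 3: Calibration.* Condition on a history in which the stages before $j$ succeeded. The anchors are frozen, so $\bar{\mathbf e}^j$ is fixed during [S2]. By (7), each update is the iteration (5) for
$$\varphi(u)=f_n(u)-z-\bar e_n^j(z).$$
Its noise is a fixed linear combination of the noises in one sweep. It is therefore conditionally sub-Gaussian with a bounded parameter, because $\mathbf A$ and $\mathbf G$ are the same for all $j\ge1$.

For $j=0$, the root $g_n(z)$ lies in $J_n$. For $j\ge1$, (12) and (13) show that $z+\bar e_n^j(z)\in[0,\bar z]$ when $h_0$ is small. They also show that the root is within $(W+C)h_j/\underline\beta$ of the previous price $u_n(z_n^j)$. It thus lies in $J_n$ when $C_1$ is large.

In both cases $l_0|J_n|^2\le C$, and $l_0\ge\bar\beta/\underline\beta$ for small $h_0$. By Lemma 2 and a union bound over the entries, the stage fails with probability at most $\delta^6$ when $C_2$ is large.

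The regulation errors of a sweep form the vector $-\mathbf A(\mathbf e-\bar{\mathbf e}^j)$. By Lemma 2, the expected regulation cost of the stage is at most
$$C\sum_{l=l_0}^{l_1}\frac1l\le C\log(1/\delta).$$
All its prices are within $Ch_j$ of $\mathbf x^\star$, so its price loss is at most $Cl_1h_j^2\le C\delta^{-2}\log(1/\delta)$.

*Step 4: Totals.* The learning phase lasts at most $C\delta^{-5}$ steps, and some stage fails with probability at most $(K+1)\delta^6\le C\delta^5$. The steps that follow a failed stage therefore add $O(1)$ to both expected costs.

We have $K=O(\log(1/\epsilon))$ and $\delta\ge c\epsilon/\log(1/\epsilon)$. Summing Step 3 over the stages gives regulation cost $O(\log^2(1/\epsilon))$ and price loss $O(\epsilon^{-2}\log^4(1/\epsilon))$. Finally, (12), (13), and the failure bound give $\mathbb E\|\hat{\mathbf x}-\mathbf x^\star\|^2\le C\epsilon^2$. Adding (10) completes the proof. ∎

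### D. Proof of Proposition 1(iii)

For $\vartheta\in[0,1]$, the ray $v(\vartheta,1-\vartheta)$ meets $\{\xi=0\}$ at one point $\mathbf x(\vartheta)$, with $p/\bar\beta\le v\le p/\underline\beta<\bar x$. Implicit differentiation gives
$$\mathbf x'(\vartheta)=\frac{v\,(f_2',\,-f_1')}{\vartheta f_1'+(1-\vartheta)f_2'} .$$
Thus $D(\vartheta)=m_1(x_1(\vartheta))-m_2(x_2(\vartheta))$ satisfies $c_D\le D'\le C_D$ for known positive constants. Its zero $\vartheta^\star$ gives $\mathbf x^\star$.

Fix $\varrho\in(1-c_D/C_D,1)$ and $0<h_0\le\min\{1/2,\bar x-p/\underline\beta\}$, and set $\vartheta_0=1/2$. In round $j$, with $h=h_0\varrho^j$, the policy does the following.

1. It runs (5) for $\lceil h^{-4}\rceil$ steps along the ray $\vartheta_j$, with $J=[0,p/\underline\beta]$ and $l_0=\lceil\bar\beta/\underline\beta\rceil$. The final point $\mathbf u$ satisfies $\mathbb E\|\mathbf u-\mathbf x(\vartheta_j)\|^2\le Ch^4$.
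2. It averages $\lceil h^{-4}\rceil$ measurements at each of $\mathbf u$, $\mathbf u+h\mathbf 1_1$, and $\mathbf u+h\mathbf 1_2$. Difference quotients, clipped to $[\underline\beta,\bar\beta]$, estimate $f_n'(u_n)$ with $L^2$ error $O(h)$.
3. It averages $\lceil h^{-2}\rceil$ measurements at each of $(u_1,0)$ and $(0,u_2)$. This estimates $f_n(u_n)$ with $L^2$ error $O(h)$.
4. It substitutes these estimates into (4) to obtain $\hat D$, and sets $\vartheta_{j+1}=[\vartheta_j-\hat D/C_D]_{[0,1]}$.

The $L^2$ error of $\hat D$ is $O(h)$, so
$$\|\vartheta_{j+1}-\vartheta^\star\|_{L^2}\le(1-c_D/C_D)\|\vartheta_j-\vartheta^\star\|_{L^2}+Ch .$$
By the choice of $\varrho$, we get $\|\vartheta_j-\vartheta^\star\|_{L^2}\le Ch_0\varrho^j$.

Each of the first three steps adds $O(h^{-2})$ to both $V_T$ and $R_T$. The policy stops after the first round with $h\le\epsilon$ and holds around $\hat{\mathbf x}=\mathbf u$. The costs sum geometrically to $O(\epsilon^{-2})$, and (10) completes the proof. ∎

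### E. Tools for the lower bounds

From now on the noise is independent $\mathcal N(0,\sigma^2)$.

*Information.* Let $\mathbb Q$ be the law of the history when the policy is fed pure noise. Draw $f$ from a prior $\Pi$, and let $\mathbb P$ be the joint law of $(f,\mathcal H_t)$. As in [9], the chain rule for relative entropy gives
$$I(f;\mathcal H_t)\le\mathrm{KL}(\mathbb P\,\|\,\Pi\otimes\mathbb Q)=\frac1{2\sigma^2}\mathbb E\sum_{i\le t}\xi(\mathbf x(i))^2. \tag{14}$$

*Two-point test.* Suppose that an estimate is within $\epsilon'$ of the optimum with probability at least $3/4$ under both $f$ and $\tilde f$, and that their optima are more than $2\epsilon'$ apart. The laws of the two histories are then at total variation distance at least $1/2$. By Pinsker's inequality,
$$\mathbb E_f\sum_t\big(\xi-\tilde\xi\big)^2(\mathbf x(t))\ge\sigma^2. \tag{15}$$

*A regular center.* By (11), as $\tau\downarrow0$, the map $\boldsymbol\beta\mapsto\tau\mathbf x^\star(\tau\boldsymbol\beta)$ converges with its derivatives to $p\boldsymbol\beta/\|\boldsymbol\beta\|^2$. This limit is a diffeomorphism of the positive orthant. Hence neither of the rational functions $\det(\partial\mathbf x^\star/\partial\boldsymbol\beta)$ and $a_1(x_1^\star)-a_2(x_2^\star)$ vanishes identically.

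Fix $\boldsymbol\beta^\circ$ at which both are nonzero, close enough to the profile of Assumption 2. By the implicit function theorem, all profiles that vanish at $0$ and are sufficiently close to $\boldsymbol\beta^\circ$ in $C^k$ belong to $\mathcal F_{k,\rho}$. Write $\mathbf x^\circ=\mathbf x^\star(\boldsymbol\beta^\circ)$ and $\alpha=\frac12|a_1(x_1^\circ)-a_2(x_2^\circ)|>0$. Fix an integer $Q\ge8N$ with $2p/(Qs_n\underline\beta)\le\alpha/4$ for $n=1,2$.

**Lemma 3.** Let $f,\tilde f$ be admissible, let $\mathbf x=\mathbf x^\star(f)$, and let $0<\eta\le1$. Suppose that $|a_1(x_1)-a_2(x_2)|\ge\alpha$ and, for $n=1,2$,
$$\tilde f_n'(x_n)=(1+\eta)f_n'(x_n),\qquad|\tilde f_n(x_n)-f_n(x_n)|\le2\eta p/Q.$$
Then $\|\mathbf x^\star(\tilde f)-\mathbf x\|\ge c\eta$.

*Proof.* From (4) and $m_n(x_n)=\lambda$,
$$(1+\eta)\tilde m_n(x_n)=\lambda+\eta a_n(x_n)+\frac{\tilde f_n(x_n)-f_n(x_n)}{s_nf_n'(x_n)} .$$
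The last term is at most $\eta\alpha/4$ in absolute value. Hence $|\tilde m_1(x_1)-\tilde m_2(x_2)|\ge\eta\alpha/4$. This difference is Lipschitz in the prices and vanishes at $\mathbf x^\star(\tilde f)$. ∎

*Rounding.* Dirichlet's theorem [14, Thm. 201] states that, for any $m$ real numbers, there is an integer $1\le q\le Q^m$ whose product with each of them is within $1/Q$ of an integer.

Fix a smooth, odd, 1-periodic function $\chi$ with $\chi(u)=u$ for $|u|\le1/4$. Put $\chi_q(z)=(p/q)\chi(qz/p)$. This function is odd and $p$-periodic, and $|\chi_q|+|\chi_q'|\le C$ uniformly in $q$.

### F. Proof of Proposition 2

Let $\boldsymbol\beta$ be uniform on a small closed ball $U$ around $\boldsymbol\beta^\circ$ on which $\mathbf x^\star$ has a Lipschitz inverse. In this proof, $V_t$ denotes the regulation cost averaged over this prior. The first price is posted without data, so $\epsilon^2T\ge c$.

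Let $1\le j\le j_T:=\lfloor\log_2T\rfloor$. Let $\bar{\mathbf x}$ be the average price over the steps $2^{j-1}<t\le2^j$, and let $v_j=V_{2^j}-V_{2^{j-1}}$. By convexity, and since $\xi$ is affine,
$$\mathbb E\|\bar{\mathbf x}-\mathbf x^\star\|^2\le2^{1-j}\epsilon^2T,\qquad\mathbb E\,\xi(\bar{\mathbf x})^2\le2^{1-j}v_j .$$
A minimizer of $\|\mathbf x^\star(\cdot)-\bar{\mathbf x}\|$ over $U$ therefore estimates $\boldsymbol\beta$ with mean squared error at most $C2^{-j}\epsilon^2T$.

One direction is known more precisely. If $\|\bar{\mathbf x}\|\ge p/(2\bar\beta\sqrt N)$, then $p/\|\bar{\mathbf x}\|$ estimates the component of $\boldsymbol\beta$ along $\bar{\mathbf x}$ with error at most $C|\xi(\bar{\mathbf x})|$. Otherwise $\xi(\bar{\mathbf x})\ge p/2$, and estimating any fixed component by zero satisfies the same bound.

Complete this direction to an orthonormal basis. Subadditivity of differential entropy, the Gaussian maximum-entropy bound, and Jensen's inequality give
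$$h(\boldsymbol\beta\mid\mathcal H_{2^j})\le\tfrac12\log(C2^{-j}v_j)+\tfrac{N-1}2\log(C2^{-j}\epsilon^2T).$$
By (14),
$$V_{2^j}\ge\sigma^2\big[Nj\log2-(N-1)\log(\epsilon^2T)-\log v_j\big]-C .$$

Apply this to the largest $j$ with $v_j\le N\sigma^2\log2$. Each later block adds more than $N\sigma^2\log2$, so
$$V_T\ge\sigma^2\big[Nj_T\log2-(N-1)\log(\epsilon^2T)\big]-C .$$
If no such $j$ exists, then $V_T\ge N\sigma^2j_T\log2$, and the same bound follows from $\epsilon^2T\ge c$. This proves the bound on the regulation cost.

For the bound on $\epsilon$, we may assume that $\epsilon$ is small. Compare $\boldsymbol\beta^\circ$ with $\boldsymbol\beta^\circ+C\epsilon\mathbf v$, where $\mathbf v$ is a unit vector orthogonal to $\mathbf x^\circ$. For large $C$, the optima are more than $4\epsilon$ apart, while $|\xi-\tilde\xi|\le C\epsilon\|\mathbf x-\mathbf x^\circ\|$. Applying (15) to the average price gives $C^2\epsilon^4T\ge\sigma^2$. ∎

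### G. Proof of Proposition 3

*Two nodes.* Apply Dirichlet's theorem to $\beta_n^\circ x_n^\circ/p$, $n=1,2$, to obtain $q\le Q^2$. Let
$$f_n(x)=\beta_n^\circ x,\qquad\tilde f_n=f_n+\eta\,\chi_q\circ f_n,\qquad\eta=C\epsilon .$$
For small $\epsilon$, both profiles belong to $\mathcal F_{k,\rho}$. By Lemma 3, their optima are more than $2\epsilon$ apart when $C$ is large. Since $\chi_q$ is odd and $p$-periodic,
$$|\chi_q(z_1)+\chi_q(z_2)|=|\chi_q(z_1)-\chi_q(p-z_2)|\le C|p-z_1-z_2| .$$
Thus $|\tilde\xi-\xi|\le C\eta|\xi|$ on all of $\mathcal X$, and (15) gives $V_T\ge c\epsilon^{-2}$.

*Any number of nodes.* Put
$$L=\log(1/\epsilon),\quad a=\frac1{8(k+N)},\quad n_r=\lceil\epsilon^{-a}\rceil,\quad r=\bar x/n_r,\quad\eta=\epsilon^{3/4}.$$
Suppose that $V_T\le V:=c_0L^2$ throughout $\mathcal F_{k,\rho}$, where $c_0\le1$ is a small constant chosen below. We derive a contradiction for small $\epsilon$. All $o(1)$ terms are uniform in $T$ and in the policy.

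*Step 1: A prior.* Let $\phi$ be the convolution of $(1-|u|)_+$ with a smooth even probability density that is positive exactly on $(-1,1)$. Then $\phi$ is smooth and even, and it is positive exactly on $(-2,2)$. It satisfies $\sum_i\phi(u-i)=1$ and $\sum_ii\phi(u-i)=u$.

Draw independent coefficients $\omega_{n,i}$, $1\le i\le n_r+1$, uniformly within $r^{k+1}$ of $\beta_n^\circ ir$. Let $\Omega$ be the box of their possible values. Set $\omega_{n,0}=0$ and $\omega_{n,-i}=-\omega_{n,i}$, and define
$$f_n^\omega(x)=\sum_{|i|\le n_r+1}\omega_{n,i}\,\phi(x/r-i).$$
Then $f_n^\omega(0)=0$, and $f^\omega$ is within $Cr$ of the profile $\boldsymbol\beta^\circ$ in $C^k$. Hence $f^\omega\in\mathcal F_{k,\rho}$ and, by (8), $\|\mathbf x^\star(f^\omega)-\mathbf x^\circ\|\le Cr$. Write $\xi^\omega$ for its regulation error.

*Step 2: Few price levels are visited often.* Partition $[0,\bar x]$ into the $n_r$ cells with endpoints $ir$ and $(i+1)r$, and partition $\mathcal X$ into the corresponding cubes. A cube is *heavy* if the policy visits it at least $1/\epsilon$ times. A pair $(n,i)$ is *marked* if cell $i$ is the $n$th side of a heavy cube. Let $H$ be the number of marked pairs, and let $M=\lceil C_3(V+1)/L\rceil$.

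Fix a history with $H\ge5NM+2N$. We can greedily choose heavy cubes $B_1,\dots,B_M$, and a side $(n_j,i_j)$ of each $B_j$, with two properties. First, $i_j\ge2$. Second, $i_j$ differs by at least 3 from the index of the $n_j$th side of every earlier cube. This is possible because the first condition excludes at most $2N$ pairs, and each chosen cube excludes at most $5N$ more.

Let $\bar\xi_j(\omega)$ be the average of $\xi^\omega$ over the visits to $B_j$. It is affine in $\omega$. Its coefficient on $\omega_{n_j,i_j}$ has absolute value at least $\min_{[0,1]}\phi>0$. It does not depend on $\omega_{n_{j'},i_{j'}}$ for $j'>j$.

If $\sum_t\xi^\omega(\mathbf x(t))^2\le8V$, then $|\bar\xi_j|\le\sqrt{8V\epsilon}$ for every $j$. Condition on all other coefficients, and reveal the $M$ chosen ones in order. The prior probability of these $M$ inequalities is at most
$$\big(C\sqrt{V\epsilon}/r^{k+1}\big)^M\le\epsilon^{M/4}.$$

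Under $\Pi\otimes\mathbb Q$, the history is independent of $\omega$. The event
$$\mathcal B=\Big\{\sum_t\xi^\omega(\mathbf x(t))^2\le8V,\ H\ge5NM+2N\Big\}$$
therefore has probability at most $\epsilon^{M/4}$ under that law. By (14) and data processing,
$$\mathbb P(\mathcal B)\cdot\frac{ML}4\le\frac V{2\sigma^2}+\log2 .$$
Thus $\mathbb P(\mathcal B)\le1/8$ for a suitable $C_3=C_3(\sigma)$. Together with Markov's inequality, this shows that
$$\mathcal E=\Big\{\sum_t\xi^\omega(\mathbf x(t))^2\le8V,\ H<5NM+2N\Big\}$$
has probability at least $3/4$.

*Step 3: A deformation that preserves the tested balances.* Consider the numbers $\beta_n^\circ ir/p$ for marked pairs $(n,i)$, and $\beta_n^\circ x_n^\circ/p$ for $n=1,2$. Let $q$ be the least positive integer whose product with each of them is within $1/Q$ of an integer. Note that $q$ depends only on the history, and not on $\omega$.

By Dirichlet's theorem, $q\le Q^{H+2}$. On $\mathcal E$, we have $H\le5NC_3c_0L+C$. Choose $c_0$ so that $5NC_3c_0\log Q<a/2$. Then $q\le r^{-1/2}$ on $\mathcal E$ for small $\epsilon$.

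Define $S_q$ coordinatewise by
$$(S_q\omega)_{n,i}=\omega_{n,i}+\eta\chi_q(\omega_{n,i}).$$
This formula respects the odd extension. Write $\tilde\omega=S_q\omega$, and work on $\mathcal E$.

Suppose that $x_n$ lies in a marked cell of node $n$, or that $n\le2$ and $x_n=x_n^\star(f^\omega)$. Each coefficient that affects $f_n^\omega$ near $x_n$ is within $Cr$ of $p$ times the corresponding number in our list. For all these coefficients, $q\omega_{n,i}/p$ is thus within $1/Q+Cr^{1/2}\le2/Q$ of one integer $j_n$. The translates of $\phi$ are nonnegative and sum to one. Hence, near $x_n$,
$$f_n^{\tilde\omega}=f_n^\omega+\eta\Big(f_n^\omega-\frac{j_np}q\Big),\qquad\Big|f_n^\omega-\frac{j_np}q\Big|\le\frac{2p}{qQ}. \tag{16}$$
If $\tilde\omega\in\Omega$, Lemma 3 now gives
$$\|\mathbf x^\star(f^{\tilde\omega})-\mathbf x^\star(f^\omega)\|\ge c\eta>2\epsilon. \tag{17}$$

Next, let $\mathbf x$ lie in a heavy cube, and put $D=\sum_n(f_n^\omega(x_n)-j_np/q)$. By (16), $\xi^{\tilde\omega}-\xi^\omega=-\eta D$ and $|D|\le p/(4q)$. Also, $\xi^\omega+D=p-\sum_nj_np/q$ is an integer multiple of $p/q$. Either this multiple is zero, or $|\xi^\omega|\ge3p/(4q)$. In both cases,
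$$|\xi^{\tilde\omega}(\mathbf x)-\xi^\omega(\mathbf x)|\le\eta|\xi^\omega(\mathbf x)| .$$

The cubes that are not heavy receive at most $n_r^N/\epsilon\le C\epsilon^{-9/8}$ visits in total, and there the difference is at most $C\eta$. With $\Delta_q(t)=(\xi^{S_q\omega}-\xi^\omega)(\mathbf x(t))$, we conclude that on $\mathcal E$
$$\sum_t\Delta_q(t)^2\le\eta^2\big(8V+C\epsilon^{-9/8}\big)\le\epsilon^{1/4}. \tag{18}$$

*Step 4: Change of variables.* Let $\ell_\omega$ be the likelihood of the history with respect to $\mathbb Q$. For each fixed integer $q'$,
$$\log\frac{\ell_{S_{q'}\omega}}{\ell_\omega}=\frac1{\sigma^2}\sum_t\Delta_{q'}(t)\zeta(t)-\frac1{2\sigma^2}\sum_t\Delta_{q'}(t)^2 .$$
Given $\omega$, the sequence $\Delta_{q'}$ is predictable. The exponential martingale inequality gives
$$\mathbb P\Big(\sum_t\Delta_{q'}^2\le\epsilon^{1/4},\ \sum_t\Delta_{q'}\zeta\le-\epsilon^{1/16}\Big)\le\exp\Big(-\frac{\epsilon^{-1/8}}{2\sigma^2}\Big).$$
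Take a union bound over $q'\le r^{-1/2}$ and use (18). Outside an event of probability $o(1)$, we obtain $\ell_{\tilde\omega}\ge(1-o(1))\ell_\omega$ on $\mathcal E$.

Each coordinate moves by at most $C\eta$. Hence $\tilde\omega\in\Omega$ except with probability at most $Cn_r\eta/r^{k+1}=o(1)$. For each $q$, the map $S_q$ is injective, and its Jacobian is at least $(1-C\eta)^{N(n_r+1)}=1-o(1)$.

Let $\mathcal E'$ be the part of $\mathcal E$ on which the likelihood bound holds, $\tilde\omega\in\Omega$, and the output is within $\epsilon$ of $\mathbf x^\star(f^\omega)$. Then $\mathbb P(\mathcal E')\ge1/2-o(1)$. By (17), the map
$$(\omega,\mathcal H_T)\mapsto(S_q\omega,\mathcal H_T)$$
sends $\mathcal E'$ into the event that the output is more than $\epsilon$ from the optimum.

For a fixed history, $q$ is fixed, and the joint density is a constant times $\ell_\omega$ on $\Omega$. Changing variables in $\omega$ and integrating over the history gives
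$$\mathbb P(\text{the output is more than }\epsilon\text{ from the optimum})\ge(1-o(1))\,\mathbb P(\mathcal E')\ge\tfrac12-o(1).$$
This contradicts the assumed failure probability of at most $1/4$. ∎
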